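# On Markov chains with ordered uncertain data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, exact uncertainty intervals are derived for stationary performance measures of finite irreducible Markov chains whose parameters are partially ordered. Each parameter lies in an interval and acts affinely on the rates out of one state, and the order may link different states. The set of stationary distributions then need not be convex. We show that its convex hull is nevertheless described by a linear program of polynomial size, provided that certain ratios of stationary probabilities are monotone in all parameters. This covers birth-death queues with any collection of constraints stating that arrival rates fall, or service rates rise, with the queue length. A weaker condition guarantees that the hull is a polytope for all intervals, and is necessary for this if the parameters act in linearly independent directions. The problem is NP-hard under the weaker condition alone, and also for birth-death queues with reversed constraints between arbitrary pairs of arrival rates.

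**JEL code:** C61

**Keywords:** Markov chain; Interval uncertainty; Order constraints; Balking; Linear Programming; Computational complexity.

## 1 Introduction

The rates of a Markov model are seldom known precisely, but their order often is. Customers are less willing to join a longer queue, and mortality is higher in a later stage of a disease. Blanc and den Hertog [1] compute uncertainty intervals for performance measures by linear programming (LP) when the uncertainty is linear and column-wise, that is, when no constraint links the rates out of different states. Order constraints violate this requirement. For a queue with balking, they find that one such constraint makes the set of stationary distributions nonconvex, with a curved boundary.

A linear performance measure, however, depends only on the convex hull of that set. This suggests the following question: when is the hull a polytope, and can it then be described by a small LP? We give an exact LP of polynomial size for any partial order that satisfies a monotone ratio condition (Theorem 1). The balking model satisfies this condition. We also characterize, under a linear independence assumption, when the hull is a polytope for all intervals (Theorem 2). Finally, we show that being a polytope is not enough for tractability, and that the direction of the order matters (Theorem 3).

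Related research concentrates on column-wise, or rectangular, uncertainty; see [6], [10] and, for recent LP representations, [16]. Without rectangularity the problem is NP-hard in general [3], [15]. Tractable exceptions are known for factor models [4] and for limited coupling such as a budget on deviations [8]. To our knowledge, no exact formulation of polynomial size was available for order constraints between different states.

Apart from [1], the closest work concerns log-concave sequences, since a birth-death chain with decreasing birth rates and a constant death rate has a log-concave stationary distribution. Marsiglietti and Melbourne [9] and Jakimiuk et al. [7], following Fradelizi and Guédon [2], show that extremal log-concave sequences under linear constraints are piecewise geometric. The proof of Theorem 2(a) carries their perturbation idea over to general Markov chains and partial orders. Such arguments identify extreme points, of which there may be exponentially many, and do not provide an LP.

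For Theorem 1 we combine the transformation of [1] with the multiplication of constraints by parameters, as in Sherali and Adams [13], and with a nested decomposition modelled on Stanley's triangulation of the order polytope [14]. The new step is the proof that the resulting relaxation is exact.

Section 2 contains the model and the LP. Section 3 deals with extreme points and Section 4 with hardness. Queueing models are treated in Section 5. We write $\mathbf 1$ for a vector of ones, $\mathbf e_i$ for a unit vector, and conv for the convex hull.

## 2 Markov chains with order constraints

### 2.1 Problem formulation

Consider a continuous-time Markov chain with $N$ states and generator

$$G(\theta)=G_0+\sum_{k=1}^m\theta_k\,\mathbf e_{s(k)}\mathbf u_k^T,\qquad G_0\mathbf 1=\mathbf 0,\quad \mathbf u_k^T\mathbf 1=0. \tag{1}$$

Thus $\theta_k$ affects only the rates out of state $s(k)$. For instance, if $\theta_k$ is the rate from $p$ to $q$, then $s(k)=p$ and $\mathbf u_k=\mathbf e_q-\mathbf e_p$. Discrete-time chains are included by taking $G=P-I$.

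We assume that $G(\theta)$ is an irreducible generator on the box $\mathbf a\le\theta\le\mathbf b$, where $a_k=b_k$ is allowed. Its stationary distribution is $\nu(\theta)>\mathbf 0$. Given a set $E$ of ordered pairs, let

$$\mathcal U=\{\theta\mid \mathbf a\le\theta\le\mathbf b,\ \ \theta_i\ge\theta_j,\ (i,j)\in E\},\qquad \mathcal X=\{\nu(\theta)\mid\theta\in\mathcal U\},$$

and suppose that $\mathcal U\neq\emptyset$. Both ends of an uncertainty interval are found from problems of the form

$$\min\{\mathbf c^T\nu(\theta)\mid\theta\in\mathcal U\}=\min\{\mathbf c^T\mathbf x\mid \mathbf x\in\operatorname{conv}\mathcal X\}. \tag{2}$$

Our main assumption is the following *monotone ratio condition*.

**(M)** For every $(i,j)\in E$, the ratio $\nu_{s(j)}(\theta)/\nu_{s(i)}(\theta)$ is nondecreasing in each $\theta_k$ on the box.

In words, the parameters move probability towards the states where they are constrained to be smaller. The following perturbation identity, of a standard type (cf. [12]), allows one to verify (M) without computing $\nu$.

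**Lemma 1** *Fix $\theta$ in the box and states $p\ne q$. Let $\rho=\nu_q(\theta)/\nu_p(\theta)$, and let $h_r$ be the probability that the chain started in $r$ reaches $q$ before $p$. There is a $\kappa>0$ such that every solution of $\mathbf x^TG_0+\sum_kz_k\mathbf u_k^T=\mathbf 0^T$ satisfies*

$$\kappa\,(x_q-\rho x_p)=\sum_k\bigl(z_k-\theta_kx_{s(k)}\bigr)\,\mathbf u_k^T\mathbf h. \tag{3}$$

**Proof** The vector $G(\theta)\mathbf h$ vanishes outside $\{p,q\}$ and is orthogonal to $\nu(\theta)$. Hence it equals $\kappa(\rho\,\mathbf e_p-\mathbf e_q)$ for some $\kappa$. We have $\kappa\ge0$ because $\mathbf h$ is maximal at $q$, and $\kappa\ne0$ because $\mathbf h$ is not constant and the chain is irreducible. Now multiply $\mathbf x^TG(\theta)=-\sum_k(z_k-\theta_kx_{s(k)})\mathbf u_k^T$ by $\mathbf h$. $\square$

Apply (3) with $\mathbf x=\nu(\theta')$ and $z_k=\theta'_kx_{s(k)}$, where $\theta'$ differs from $\theta$ in one coordinate. It follows that $\nu_q/\nu_p$ is nondecreasing in all parameters if and only if, throughout the box,

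$$\mathbf u_k^T\mathbf h\ge0\quad\text{for all }k\text{ with }a_k<b_k. \tag{4}$$

### 2.2 Transformation into an LP problem

First suppose that all intervals are $[0,1]$. The substitution $z_k=\theta_kx_{s(k)}$ of [1] leads to the polyhedral cone

$$\mathcal C=\Bigl\{(\mathbf x,\mathbf z)\Bigm|\mathbf x\ge\mathbf 0,\ \ 0\le z_k\le x_{s(k)}\ \text{for all }k,\ \ \mathbf x^TG_0+\sum_kz_k\mathbf u_k^T=\mathbf 0^T\Bigr\}.$$

Let $\xi(\theta)\in\mathcal C$ be the point with $\mathbf x=\nu(\theta)$ and $z_k=\theta_k\nu_{s(k)}(\theta)$. For any element of $\mathcal C$ we can write $z_k=\theta_kx_{s(k)}$ with $\theta\in[0,1]^m$, and then $\mathbf x^TG(\theta)=\mathbf 0^T$. So the element is a multiple of $\xi(\theta)$. In particular, it is zero as soon as one component of $\mathbf x$ is zero.

For each order constraint we introduce one further element $\eta^{ij}=(\mathbf y^{ij},\mathbf v^{ij})$ of the cone, and consider the LP problem

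$$\begin{aligned}\min\ \ &\mathbf c^T\mathbf x\\ \text{s.t.}\ \ &\xi=(\mathbf x,\mathbf z)\in\mathcal C,\quad \mathbf 1^T\mathbf x=1,\\ &\eta^{ij}\in\mathcal C,\quad \xi-\eta^{ij}\in\mathcal C,\quad y^{ij}_{s(i)}\le z_i,\quad y^{ij}_{s(j)}\ge z_j,\qquad (i,j)\in E.\end{aligned} \tag{5}$$

**Theorem 1** *Suppose that (M) holds.*

*(a) If all intervals are $[0,1]$, the vectors $\mathbf x$ that are feasible in (5) form exactly $\operatorname{conv}\mathcal X$. For any optimal solution of (5), the indicator vector of $\{k\mid z_k>0\}$ is an optimal $\theta$ in (2).*

*(b) For arbitrary intervals, $\operatorname{conv}\mathcal X$ is the projection of an explicit polytope with $O((1+m|E|)(N+m^2))$ variables and constraints. For rational data, problem (2) can be solved in polynomial time.*

The proof rests on the following decomposition.

**Lemma 2** *Every nonzero $\xi\in\mathcal C$ can be written as $\sum_{l=1}^n\alpha_l\,\xi(\sigma^l)$, with $\alpha_l>0$ and zero-one vectors $\sigma^1\ge\sigma^2\ge\dots\ge\sigma^n$, where $\sigma^1$ is the indicator of $\{k\mid z_k>0\}$.*

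**Proof** Subtract $\alpha\,\xi(\sigma^1)$ from $\xi$. If $\sigma^1_k=1$, the difference $x_{s(k)}-z_k$ does not change. If $\sigma_k^1=0$, then $z_k$ stays zero. So the remainder lies in $\mathcal C$ as long as it is nonnegative, which is the case for small $\alpha>0$.

Take the largest such $\alpha$. Either a component of $\mathbf x$ has become zero, so that the remainder is zero, or the support of $\mathbf z$ has become smaller. In the second case, repeat the step with the remainder. $\square$

**Proof of Theorem 1** (a) For $\theta\in\mathcal U$, the choice $\xi=\xi(\theta)$, $\eta^{ij}=\theta_i\,\xi(\theta)$ is feasible in (5). By convexity, every point of $\operatorname{conv}\mathcal X$ is feasible.

Conversely, take a feasible solution and decompose $\xi$ by Lemma 2. The normalization gives $\sum_l\alpha_l=1$. It suffices to show that every $\sigma^l$ lies in $\mathcal U$. Indeed, $\mathbf x$ is then a convex combination of points $\nu(\sigma^l)\in\mathcal X$, and if $\mathbf x$ is optimal, so is each of these.

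Suppose that $\sigma^r_i=0$ and $\sigma^r_j=1$ for some $r$ and some $(i,j)\in E$. Put $p=s(i)$, $q=s(j)$ and $\rho=\nu_q(\sigma^r)/\nu_p(\sigma^r)$, and consider the linear function $f(\mathbf x,\mathbf z)=x_q-\rho x_p$. If $p\ne q$, Lemma 1 at $\theta=\sigma^r$ gives $f=f^+-f^-$ on $\mathcal C$, where

$$f^+=\frac1\kappa\sum_{k:\,\sigma^r_k=0}z_k\,\mathbf u_k^T\mathbf h,\qquad f^-=\frac1\kappa\sum_{k:\,\sigma^r_k=1}(x_{s(k)}-z_k)\,\mathbf u_k^T\mathbf h .$$

By (4), both linear functions are nonnegative on $\mathcal C$. If $p=q$, then $f=0$ and we take $f^+=f^-=0$.

Let $\bar\xi=(\bar{\mathbf x},\bar{\mathbf z})=\sum_{l<r}\alpha_l\,\xi(\sigma^l)$. Since $\sigma^l\ge\sigma^r$ for $l<r$, we have $f^-(\bar\xi)=0$. Since $\sigma^l\le\sigma^r$ for $l\ge r$, we have $f^+(\xi-\bar\xi)=0$. As $\eta^{ij}$ and $\xi-\eta^{ij}$ lie in $\mathcal C$, it follows that

$$f(\eta^{ij})\le f^+(\eta^{ij})\le f^+(\xi)=f^+(\bar\xi)=f(\bar\xi). \tag{6}$$

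On the other hand, $\sigma^l_i=0$ for $l\ge r$, so $z_i\le\bar x_p$. Also $\sigma_j^l=1$ for $l\le r$, so $z_j\ge\bar x_q+\alpha_r\nu_q(\sigma^r)>\bar x_q$. The last two constraints of (5) now give

$$f(\eta^{ij})\ge z_j-\rho z_i>\bar x_q-\rho\bar x_p=f(\bar\xi),$$

which contradicts (6).

(b) Replace $a_k$ and $b_k$ by the minimum and maximum of $\theta_k$ over $\mathcal U$. This preserves $\mathcal U$ and (M), and ensures that $a_i\ge a_j$ and $b_i\ge b_j$ for $(i,j)\in E$. Let $t_0<\dots<t_L$, with $L<2m$, be the distinct end points of the intervals, and substitute

$$\theta_k=t_0+\sum_{l=1}^L(t_l-t_{l-1})\,\sigma_{kl}.$$

Here $\sigma_{kl}$ is the constant 1 if $t_l\le a_k$, the constant 0 if $t_{l-1}\ge b_k$, and a new parameter in $[0,1]$ otherwise.

For $(i,j)\in E$, impose $\sigma_{il}\ge\sigma_{jl}$ whenever both are new parameters. In all other cases this inequality is automatic, because $\sigma_{il}\equiv0$ implies $\sigma_{jl}\equiv0$, and $\sigma_{jl}\equiv1$ implies $\sigma_{il}\equiv1$. Hence every feasible $\sigma$ gives a point of $\mathcal U$. Every $\theta\in\mathcal U$ is obtained, by taking for $\sigma_{kl}$ the point of $[0,1]$ nearest to $(\theta_k-t_{l-1})/(t_l-t_{l-1})$.

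The new model has the form (1), with at most $mL$ parameters and $L|E|$ order constraints. It satisfies (M), since $\theta$ is nondecreasing in $\sigma$. Now apply (a). $\square$

**Example 1** Consider a disease with stages $1,\dots,n$. From stage $k$ a patient moves to stage $k+1$ at a known positive rate if $k<n$, may return to any earlier stage at known rates, and dies at rate $\gamma_k$. The $\gamma_k$ lie in positive intervals, and $\gamma_1\le\dots\le\gamma_n$.

Let state 0 represent death, and add a transition from 0 to 1 with rate 1. Take $\theta_k=-\gamma_k$, $s(k)=k$ and $\mathbf u_k=\mathbf e_k-\mathbf e_0$. For $1\le i<j$, every path from 0 to $j$ passes through $i$. Hence $h_0=0$ and $\mathbf u_k^T\mathbf h=h_k\ge0$, so (M) holds.

For a patient who starts in stage 1, the mean total time spent in stage $k$ is $\nu_k/\nu_0$. All constraints of (5) except the normalization are homogeneous. Replacing the normalization by $x_0=1$ therefore gives exact bounds on every linear combination of these mean sojourn times. $\square$

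## 3 Extreme points of the set of stationary distributions

This section determines when $\operatorname{conv}\mathcal X$ is a polytope for all intervals. Let $\Omega$ be an open set on which (1) is an irreducible generator.

Suppose that $\theta\in\Omega$ satisfies the order constraints. Join $i$ and $j$ by an edge if $(i,j)\in E$ and $\theta_i=\theta_j$. A connected component $J$ of this graph on $\{1,\dots,m\}$ is called a *tie*. For a tie $J$ and a state $p$, put

$$w_p=\sum_{k\in J}\frac{\partial\log\nu_p(\theta)}{\partial\theta_k}.$$

The *tie condition* asks for monotonicity of the ratios in (M) only when a whole tie is raised.

**(T)** For every such $\theta$, every tie $J$ and every $(i,j)\in E$ within $J$, we have $w_{s(i)}\le w_{s(j)}$.

**Theorem 2** *(a) If (T) holds, then for every box in $\Omega$ the set $\operatorname{conv}\mathcal X$ is the convex hull of the points $\nu(\theta)$ with $\theta$ a vertex of $\mathcal U$.*

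*(b) If (T) fails and $\mathbf u_1,\dots,\mathbf u_m$ are linearly independent, then for some box in $\Omega$ the set $\operatorname{conv}\mathcal X$ has infinitely many extreme points, and hence has no LP description of any size.*

**Proof** (a) Since $\mathcal X$ is compact, every extreme point of its hull has the form $\nu=\nu(\theta)$ with $\theta\in\mathcal U$. Choose $\theta$ with as many active constraints as possible. If $\theta$ is not a vertex, some tie $J$ has no member at an end point of its own interval.

Let $\mathbf d=\sum_{k\in J}\partial\nu/\partial\theta_k$, so that $d_p=w_p\nu_p$ and $\mathbf 1^T\mathbf d=0$. Differentiation of the balance equations gives

$$\mathbf d^TG(\theta)+\sum_{k\in J}\nu_{s(k)}\mathbf u_k^T=\mathbf 0^T. \tag{7}$$

Define $\theta^\varepsilon_k=\theta_k+\varepsilon/(1+\varepsilon w_{s(k)})$ for $k\in J$, and leave the other coordinates unchanged. Then $(\nu+\varepsilon\mathbf d)^TG(\theta^\varepsilon)$ is $\varepsilon$ times the left-hand side of (7). So $\nu(\theta^\varepsilon)=\nu+\varepsilon\mathbf d$ for small $|\varepsilon|$. For $(i,j)\in E$ within $J$,

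$$\theta_i^\varepsilon-\theta_j^\varepsilon=\frac{\varepsilon^2\,(w_{s(j)}-w_{s(i)})}{(1+\varepsilon w_{s(i)})(1+\varepsilon w_{s(j)})}\ge0,$$

and all other constraints involving $J$ are slack. Thus $\theta^\varepsilon\in\mathcal U$ for small $\varepsilon$ of either sign, and extremality forces $\mathbf d=\mathbf 0$.

By (7), $\nu$ then remains stationary when all parameters in $J$ are raised by the same amount. Raising them until a further constraint becomes active contradicts the choice of $\theta$.

(b) Let (T) fail at $\theta^*$ for the tie $J$. Choose weights $\gamma_{ij}>0$ for the pairs of $E$ within $J$, and put $\omega=\sum\gamma_{ij}(\mathbf e_j-\mathbf e_i)$. By giving a violating pair a large weight, we can arrange that $\sum_k\omega_kw_{s(k)}<0$ at and near $\theta^*$. Take the box with $|\theta_k-\theta_k^*|\le\delta$ for $k\in J$ and $\theta_k=\theta^*_k$ otherwise, where $\delta>0$ is small.

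Let $\theta$ be any point of this box that is constant on $J$. It lies in $\mathcal U$. By linear independence there is a vector $\mathbf g$ with $\mathbf u_k^T\mathbf g=\omega_k/\nu_{s(k)}(\theta)$ for $k\in J$. Put $\mathbf c=-G(\theta)\mathbf g$. For $\theta'=\theta+\Delta\in\mathcal U$,

$$\mathbf c^T\nu(\theta')=\nu(\theta')^T[G(\theta')-G(\theta)]\mathbf g=\sum_{k\in J}\omega_k\Delta_k\frac{\nu_{s(k)}(\theta')}{\nu_{s(k)}(\theta)} .$$

Let $D=\sum\gamma_{ij}(\Delta_i-\Delta_j)=-\omega^T\Delta$, which is a sum of nonnegative terms, and let $t=\Delta_{k_0}$ for a fixed $k_0\in J$. Since $J$ is connected, $\Delta_k=t+O(D)$ on $J$. The ratio in the last display is therefore $1+t\,w_{s(k)}+O(D+t^2)$, with $w$ evaluated at $\theta$. Uniformly in $\theta$ and $\theta'$, we obtain

$$\mathbf c^T\nu(\theta')=-D+t^2\sum_k\omega_kw_{s(k)}+O\bigl(\delta(D+t^2)\bigr).$$

For small $\delta$ this is negative unless $\theta'=\theta$, in which case it is zero. So the infinitely many choices of $\theta$ give distinct extreme points. $\square$

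## 4 Markov chains with intractable order constraints

We now show that Theorem 1 cannot be extended to condition (T), or to constraints in the opposite direction, unless P = NP.

**Theorem 3** *Deciding whether $\max\{\mathbf c^T\nu(\theta)\mid\theta\in\mathcal U\}\ge0$ is NP-hard for each of the following classes:*

*(a) birth-death chains with death rates 1, birth rates $\lambda_k$ in a common interval, and constraints $\lambda_i\le\lambda_j$ for a given set of pairs $i<j$;*

*(b) chains that satisfy (T) and whose transition graph consists of three paths with a common end point.*

**Proof** We reduce from the problem of deciding whether the independence number $\alpha(H)$ of a graph $H$ is at least $r$. We may assume that $H$ comes with a proper colouring by $\mathbb Z_3$. Indeed, subdividing every edge twice produces such a graph and increases $\alpha$ by the original number of edges [11]. Let $H$ have $n$ vertices and $f\ge1$ edges. On $[0,1]^n$, the function

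$$Q(\varphi)=\sum_v\varphi_v-\sum_{\{v,v'\}\in H}\varphi_v\varphi_{v'}$$

has maximum $\alpha(H)$. To see this, note that $Q$ is multilinear, and that at a zero-one point, dropping one end of a fully selected edge does not decrease it. Put

$$M=4(f+1),\qquad K=f(M+2)+n,\qquad\beta=K^{-3},\qquad\varepsilon=K^{-6}.$$

*The chain.* We construct a rooted tree with $K$ arcs, each labelled by a vertex of $H$. Arc $k$ points from $s(k)$ to $t(k)$. The rate in this direction is $1+\varepsilon\theta_k$, with $\theta_k\in[0,1]$, and the opposite rate is 1.

For each edge $\{v,v'\}$ of $H$ there is a *run* of $M+2$ consecutive arcs. Its two outer arcs have label $v$ and point away from the root. Its $M$ inner arcs have label $v'$. For each vertex $v$ there is one more arc $k(v)$, with label $v$, pointing away from the root.

In case (a), we place all these pieces on one path starting at the root, and let the inner arcs point away from the root as well. Among arcs with the same label, $\theta$ is required to be nondecreasing along the path.

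In case (b), the three branches are numbered by $\mathbb Z_3$, and the inner arcs point towards the root. Name the ends of each edge so that, if $v$ has colour $\chi$, then $v'$ has colour $\chi+1$. Place the corresponding run on branch $\chi+1$, and likewise place $k(v)$ on branch $\chi+1$ for every $v$ of colour $\chi$. All arcs labelled $v$ now point along the route that enters the root by branch $\chi$ and leaves it by branch $\chi+1$. Among these arcs, $\theta$ is required to be nonincreasing along the route.

Condition (T) holds in case (b). A tie contains arcs of one label only. If arc $i$ precedes arc $j$ on the route of this label, then $\nu_{s(j)}/\nu_{s(i)}$ is a product of factors $(1+\varepsilon\theta_k)^{\pm1}$, in which arcs of this label occur only with exponent $+1$.

*The objective.* Let $\mathbf x=\nu/\nu_{\rm root}$, so that $x_{t(k)}=(1+\varepsilon\theta_k)x_{s(k)}$. Call the outer arcs of a run $o$ and $o'$, in such a way that $\theta_o\le\theta_{o'}$ is imposed. Let $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ be the arcs of label $v$ that are smallest and largest in the imposed order. Define

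$$\omega=\sum_{\rm runs}(\mathbf e_o-\mathbf e_{o'})+\beta\sum_v(\mathbf e_{\mathrm{lo}(v)}-\mathbf e_{\mathrm{hi}(v)})+\varepsilon M\sum_v\mathbf e_{k(v)},\qquad \Psi=\sum_k\omega_k\theta_kx_{s(k)},$$

and define $\mathbf c$ by

$$\mathbf c^T\mathbf x=\sum_k\omega_k(x_{t(k)}-x_{s(k)})-\varepsilon^2M(r-\tfrac12)\,x_{\rm root}=\varepsilon\bigl[\Psi-\varepsilon M(r-\tfrac12)\bigr].$$

All data have polynomial size, and $\mathbf c^T\nu$ has the sign of $\mathbf c^T\mathbf x$. It therefore suffices to prove that

$$\bigl|\max_{\mathcal U}\Psi-\varepsilon M\alpha(H)\bigr|\le\varepsilon M/4. \tag{8}$$

*The estimate.* Let $S_k$ be the signed sum of the $\theta_l$ on the path from the root to $s(k)$, with a plus sign for arcs that point away from the root. Then $|S_k|\le K$, $|\log x_{s(k)}|\le\varepsilon K$ and $|\log x_{s(k)}-\varepsilon S_k|\le K\varepsilon^2/2$. Hence

$$|x_{s(k)}-1-\varepsilon S_k|\le2\varepsilon^2K^2. \tag{9}$$

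Put $\varphi_v=\theta_{k(v)}$, $D=\sum_v(\theta_{\mathrm{hi}(v)}-\theta_{\mathrm{lo}(v)})$ and $D'=\sum_{\rm runs}(\theta_{o'}-\theta_o)$. Both $D$ and $D'$ are nonnegative, and

$$\sum_k\omega_k\theta_k=\varepsilon M\sum_v\varphi_v-\beta D-D'.$$

In both constructions, $S_{o'}-S_o$ differs by at most 1 from the sum of $\theta$ over the inner arcs of the run. For each inner arc $l$ we have $|\theta_o\theta_l-\varphi_v\varphi_{v'}|\le D$. Consequently,

$$\theta_oS_o-\theta_{o'}S_{o'}=-\theta_o(S_{o'}-S_o)-(\theta_{o'}-\theta_o)S_{o'}$$

differs from $-M\varphi_v\varphi_{v'}$ by at most $1+2KD$.

The other two parts of $\omega$ contribute at most $\varepsilon K(2\beta n+\varepsilon Mn)$ in absolute value to $\varepsilon\sum_k\omega_k\theta_kS_k$. Since $\sum_k|\omega_k|\le3K$, the remainders in (9) contribute at most $6\varepsilon^2K^3$ to $\Psi$. Together these amount to at most $\varepsilon(2/K+7/K^3)\le\varepsilon$. Thus

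$$|\Psi-\varepsilon MQ(\varphi)+\beta D+D'|\le\varepsilon(f+1)+2\varepsilon fKD\le\varepsilon M/4+\beta D .$$

It follows that $\Psi\le\varepsilon M(\alpha(H)+\frac14)$ on $\mathcal U$. Conversely, set $\theta_k=1$ if the label of $k$ belongs to a fixed maximum independent set, and $\theta_k=0$ otherwise. Then $D=D'=0$ and $\Psi\ge\varepsilon M(\alpha(H)-\frac14)$. This proves (8). $\square$

## 5 Markovian queueing models

Consider a birth-death queue on $\{0,\dots,K\}$ whose arrival rates $\lambda_k$ and service rates $\mu_k$ lie in positive intervals. For $i<j$,

$$\nu_j/\nu_i=\prod_{k=i}^{j-1}\lambda_k/\mu_{k+1}.$$

This ratio is nondecreasing in the parameters $\lambda_k$ and $-\mu_k$. Hence (M) and (T) hold, and Theorem 1 applies, for any collection of constraints $\lambda_i\ge\lambda_j$ and $\mu_i\le\mu_j$ with $i<j$.

In the balking model of [1, Section 5], the service rates are known and $\lambda_0\ge\dots\ge\lambda_{K-1}$, with $\lambda_k\in[a_k,b_k]$. In this case a smaller LP is available. Let $R$ be the set of all end points of the intervals, and introduce a variable $v_{kt}\ge0$ for each $k<K$ and $t\in R\cap[a_k,b_k]$.

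**Proposition 1** *For the balking model with all $a_k>0$, the set $\operatorname{conv}\mathcal X$ consists of the vectors $\mathbf x$ with $\mathbf 1^T\mathbf x=1$ for which the following system, with $O(K^2)$ variables and constraints, has a solution $v\ge0$:*

$$\begin{aligned}&x_k=\sum_tv_{kt},\qquad \mu_{k+1}x_{k+1}=\sum_tt\,v_{kt},&&k=0,\dots,K-1,\\ &\mu_{k+1}\sum_{t\ge\tau}v_{k+1,t}\le\sum_{t\ge\tau}t\,v_{kt},&&k=0,\dots,K-2,\ \ \tau\in R.\end{aligned} \tag{10}$$

**Proof** Each $\lambda\in\mathcal U$ with coordinates in $R$ gives an *elementary* solution, with $\mathbf x=\nu(\lambda)$, $v_{k\lambda_k}=x_k$ and all other $v_{kt}$ zero. The vertices of $\mathcal U$ have coordinates in $R$. By Theorem 2(a), all of $\operatorname{conv}\mathcal X$ is therefore feasible.

Conversely, a nonzero solution of (10) has $\mathbf x>\mathbf 0$. Let $\lambda_k$ be the largest $t$ with $v_{kt}>0$. The inequality for $\tau=\lambda_{k+1}$ shows that $\lambda_k\ge\lambda_{k+1}$. Subtract a multiple of the corresponding elementary solution. For $\tau\le\lambda_{k+1}$ both sides of the inequality decrease equally, and for $\tau>\lambda_{k+1}$ its left-hand side is zero. So (10) remains satisfied until one more $v_{kt}$ vanishes. By induction, every solution is a nonnegative combination of elementary ones. $\square$

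**Example 2** The nonconvex instance in [1, Example 8] has $K=3$, $\lambda_0=\mu_k=1$, $\lambda_1\in[\frac25,\frac45]$, $\lambda_2\in[\frac15,\frac35]$ and $\lambda_1\ge\lambda_2$. By Theorem 2(a), the hull in the $(\nu_2,\nu_3)$ plane is the pentagon with corners

$$\left(\tfrac5{31},\tfrac1{31}\right),\quad\left(\tfrac{10}{37},\tfrac2{37}\right),\quad\left(\tfrac{10}{41},\tfrac6{41}\right),\quad\left(\tfrac{15}{74},\tfrac9{74}\right),\quad\left(\tfrac5{32},\tfrac1{16}\right).$$

It arises from the quadrangle for the unordered problem by adding the single inequality $28\nu_2-22\nu_3\ge3$. The sharp bound $\nu_2\ge\frac5{32}$, which [1] derives from the curved boundary, is now the value of an LP. $\square$

**Remark 1** Ignoring the order can widen an interval by an unbounded factor. Let $\mu_k=1$ and $\lambda_k=1+\varepsilon\theta_k$ with $\theta_k\in[0,1]$. Consider the measure

$$\sum_{k<K}(-1)^k(\nu_{k+1}-\nu_k)=\frac{\varepsilon}{K+1}\sum_{k<K}(-1)^k\theta_k+O(\varepsilon^2).$$

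The last sum ranges over $[0,1]$ for nonincreasing $\theta$, and over an interval of length $K$ for unrestricted $\theta$. The ratio of the two widths tends to $K$ as $\varepsilon\downarrow0$. $\square$

**Remark 2** Suppose that the service rates are known. A single reversed constraint $\lambda_i\le\lambda_j$ with $i<j$ violates (T), so by Theorem 2(b) the hull need not be a polytope. For neighbouring states the reversed constraint reads $\mu_{i+1}\nu_{i+1}^2\le\mu_{i+2}\nu_i\nu_{i+2}$, which is a second order cone constraint. So $\mathcal X$ is convex if all constraints are of this kind. The reduction in Theorem 3(a) uses constraints between distant states. $\square$

**Example 3** Let $\lambda_0\ge\dots\ge\lambda_{K-1}>0$, and let the server remove $\min(j,B)$ of the $j$ customers present at a known rate $\mu$ (the bulk service queue, see e.g. [5]). Then

$$\lambda_k\nu_k=\mu\sum_{j=k+1}^{\min(k+B,K)}\nu_j .$$

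For $B,K\ge2$, the ratio $\nu_1/\nu_0$ decreases in $\lambda_1$, so (M) fails if $\lambda_1$ is uncertain.

However, (T) holds. A tie $J$ is an interval of indices with a common rate $t$. Let $\bar w_k$ be the $\nu$-weighted mean of $w_j$ over the range of the above sum. Differentiation gives $w_k=\bar w_k-1/t$ for $k\in J$, and $w_k=\bar w_k$ for the other $k<K$. Hence $w$ is constant above $J$, and smaller at $\max J$. If $k,k+1\in J$ and $w$ is nondecreasing from $k+1$ onwards, then shifting the range cannot lower the mean, so $w_k\le w_{k+1}$. Downward induction gives (T).

In particular, if all arrival rates share one interval $[a,b]$, the exact bounds for every linear measure are attained among the $K+1$ vectors $(b,\dots,b,a,\dots,a)$. $\square$

## 6 Final remarks

The parameters may also be read as controls. Under (M), Theorem 1 then finds a best stationary policy among those that respect a prescribed order, for arbitrary state costs.

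Our LPs describe $\operatorname{conv}\mathcal X$ rather than $\mathcal X$. If side constraints on $\nu$ are added, such as a measured mean queue length, the bounds remain valid but need not be sharp. A rate shared by several states amounts to two opposite order constraints, and is in general not covered by (M).

Finally, Theorem 3(b) does not exclude tractable classes between (M) and (T). We do not know whether the bulk service queue of Example 3 with arbitrary intervals is one of them.

## References

[1] Blanc, J.P.C., D. den Hertog (2008) On Markov chains with uncertain data, CentER Discussion Paper 2008-50, Tilburg University.

[2] Fradelizi, M., O. Guédon (2006) A generalized localization theorem and geometric inequalities for convex bodies, *Advances in Mathematics* **204**, 509–529.

[3] Goh, J., M. Bayati, S.A. Zenios, S. Singh, D. Moore (2018) Data uncertainty in Markov chains: Application to cost-effectiveness analyses of medical innovations, *Operations Research* **66**, 697–715.

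[4] Goyal, V., J. Grand-Clément (2023) Robust Markov decision processes: Beyond rectangularity, *Mathematics of Operations Research* **48**, 203–226.

[5] Gross, D., C.M. Harris (1998) *Fundamentals of Queueing Theory*, 3rd edition, Wiley.

[6] Iyengar, G.N. (2005) Robust dynamic programming, *Mathematics of Operations Research* **30**, 257–280.

[7] Jakimiuk, J., D. Murawski, P. Nayar, S. Słobodianiuk (2022) Log-concavity and discrete degrees of freedom, arXiv:2205.04069.

[8] Mannor, S., O. Mebel, H. Xu (2016) Robust MDPs with $k$-rectangular uncertainty, *Mathematics of Operations Research* **41**, 1484–1509.

[9] Marsiglietti, A., J. Melbourne (2020) Geometric and functional inequalities for log-concave probability sequences, arXiv:2004.12005.

[10] Nilim, A., L. El Ghaoui (2005) Robust control of Markov decision processes with uncertain transition matrices, *Operations Research* **53**, 780–798.

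[11] Poljak, S. (1974) A note on stable sets and colorings of graphs, *Commentationes Mathematicae Universitatis Carolinae* **15**, 307–309.

[12] Schweitzer, P.J. (1968) Perturbation theory and finite Markov chains, *Journal of Applied Probability* **5**, 401–413.

[13] Sherali, H.D., W.P. Adams (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics* **3**, 411–430.

[14] Stanley, R.P. (1986) Two poset polytopes, *Discrete & Computational Geometry* **1**, 9–23.

[15] Wiesemann, W., D. Kuhn, B. Rustem (2013) Robust Markov decision processes, *Mathematics of Operations Research* **38**, 153–183.

[16] Zhong, H., Y. Ye (2026) Linear programming representations and strongly polynomial algorithms for robust Markov decision processes, arXiv:2610.02131.
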